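# Explaining $k$-Nearest Neighbors Is Hard for Every Symmetric Norm Except the Euclidean One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Kozachinskiy, Romero, Subercaseaux and Verschae showed that closest counterfactual explanations for $k$-nearest neighbor classifiers are tractable under the $\ell_2$-distance and NP-hard under the $\ell_1$-distance. They asked whether $\ell_2$ is the only tractable $\ell_p$-distance. We prove that, unless the polynomial hierarchy collapses, it is the only tractable distance among *all symmetric norms*, that is, all norms invariant under permuting the features and changing their signs. We assume no smoothness, no strict convexity and no formula for the norm. For every non-Euclidean symmetric norm and every odd $k$, finding a closest counterfactual is NP-hard under non-uniform reductions. For $k\ge3$, it is NP-hard even to decide whether a counterfactual exists, checking a sufficient reason is coNP-hard, and the minimum sufficient reason problem is $\Sigma_2^p$-hard. The proof rests on a rigidity theorem: a symmetric norm whose bisectors cannot isolate the corners of a high-dimensional box must be Euclidean.

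## 1 Introduction

**Nearest neighbors and their explanations.** A $k$-nearest neighbor ($k$-NN) classifier labels a point by a vote among the $k$ closest examples. Formal explainability asks two questions about such a decision. A *counterfactual explanation* shows how little the input has to move to receive the other label. An *abductive explanation*, or *sufficient reason*, is a set of features whose values already determine the label.

Barceló et al. [1] found that the cost of answering these questions depends on the distance. Under $\ell_2$, bisectors are hyperplanes, and convex programming finds closest counterfactuals for every fixed $k$. Under $\ell_1$ the problem is NP-hard. This leaves open whether tractability is special to $\ell_2$ or shared by other well-behaved distances.

**Why symmetric norms?** A norm is symmetric if it ignores the order and the signs of the features. The class contains the $\ell_p$, Orlicz, Lorentz and top-$j$ norms, and it is closed under sums, maxima and duality. It is a standard general setting for nearest neighbor search and streaming [5, 6]. It also contains norms that are very hard to tell from the Euclidean one.

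**Example 1.** The norm $\max(\|x\|_2,\,1.01\|x\|_\infty)$ equals $\|x\|_2$ except when a single feature dominates $x$. A reduction that uses one non-Euclidean feature per Boolean variable cannot be applied directly, since no vector has two dominant features. Our results show that this norm is nevertheless intractable.

**Context.** The convex program for Euclidean 1-NN also appears in work on adversarial robustness [2]. Voráček and Hein [3] classified the corresponding problem on the unit cube for $k=1$ and the distances $\ell_1$, $\ell_2$ and $\ell_\infty$. For hardness results on other models, see [4]. We know of no published classification for a general class of norms.

It is classical that convexity of Voronoi cells characterizes Euclidean spaces (see [7]). This rules out the convex programming algorithm for other norms, but it does not prove hardness. A reduction needs many independent non-convexities, in polynomial dimension and with controlled precision.

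**Our contributions.** Fix any non-Euclidean symmetric norm. We prove the following, under non-uniform reductions.

- Finding a closest counterfactual is NP-hard for every odd $k\ge1$. The case of $\ell_p$ answers the question of [1].
- For odd $k\ge3$, classifiers can simulate arbitrary CNF formulas. Hence deciding whether any counterfactual exists is NP-hard, checking a sufficient reason is coNP-hard, and the minimum sufficient reason problem is $\Sigma_2^p$-hard.

Our main tool is a *gadget*, a set of examples that forces a point of a box to lie near a vertex. Forcing vertices with a convex function is the usual approach to the hardness of norm maximization [8]. Here we have only differences of distances at our disposal, and for the Euclidean norm the convexity cancels.

We show that it cannot cancel for any other symmetric norm. We append to a vector many small coordinates, which we call *ballast*. A few further coordinates then contribute almost additively to the norm, much as in von Mises's expansion of statistical functionals [9]. If there is no gadget, this contribution must be the same quadratic function everywhere, and no direction can have larger curvature. These two facts force the norm to be Euclidean. Recovering a norm from the effect of appending coordinates goes back to Bohnenblust [10], although we do not use his theorem.

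**Organization of the paper.** Section 2 gives the definitions and Section 3 states the main theorem. Section 4 constructs gadgets. Sections 5 and 6 treat abductive and counterfactual explanations. Section 7 contains final remarks.

## 2 Definitions

**Basics.** Vectors are finitely supported real sequences, and $\mathbb R^d$ consists of those supported on the first $d$ coordinates. We write $x\oplus y$ for concatenation, $|x|$ for Euclidean length, $\mathbf 1^m$ for the all-ones vector of length $m$, and $\mathbf 1_S$ for the indicator of $S$. In estimates, $A=B\pm C$ means $|A-B|\le C$. Second differences are written
$$\Delta_xf(a)=f(a+x)+f(a-x)-2f(a).$$

**Norms studied in the paper.** A *symmetric norm* $\|\cdot\|$ is a norm on finitely supported sequences that is invariant under signed permutations of the coordinates. We normalize it by $\|e_1\|=1$ and put $N(x)=\|x\|^2$. It is *non-Euclidean* if $\|x\|\ne|x|$ for some $x$.

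Let $a$ be a vector of the form $e_i$ or $e_i\pm e_j$, and let $\mu>0$. The *mirror point* of the inequality $\langle a,z\rangle<\mu$ is $2\mu a/|a|^2$.

**Proposition 1.** *Every symmetric norm has the following properties.*

*(a) $\|x\|$ is nondecreasing in each $|x_j|$ and does not increase when a set of coordinates is replaced by its average. Also, $\|x\|_\infty\le\|x\|\le\|x\|_1$.*

*(b) If $g$ is a subgradient of $\|\cdot\|$ or of $N$ at $z$, then $g_jz_j\ge0$ for all $j$, and $0\le z_i<z_j$ implies $|g_i|\le g_j$.*

*(c) If $z$ is strictly closer to $0$ than to the mirror point of an inequality, then $z$ satisfies that inequality.*

*Proof.* Item (a) follows from convexity and symmetry. For (b), use $\langle g,\pi z-z\rangle\le0$, where $\pi$ is a sign change or a signed transposition. For (c), the reflection along $a$ is an isometry. Hence the convex function $t\mapsto\|z-ta\|$ takes equal values at $0$ and at $2\langle a,z\rangle/|a|^2$. If $\langle a,z\rangle\ge\mu$, then $2\mu/|a|^2$ lies between these two numbers. ∎

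A subgradient $g$ of the norm at $z$ satisfies $\langle g,z\rangle=\|z\|$ and $\|g\|_\infty\le1$. The subgradients of $N$ are the vectors $2\|z\|g$. By averaging, we can choose $g$ invariant under all signed permutations that fix $z$; we then call it *invariant*.

**Nearest neighbor classification.** Let $k=2q-1$ be fixed, and let $S^+,S^-\subseteq\mathbb R^d$ be finite sets of examples. As in [1], ties favor the positive label. Thus a point is *negative* if there are $q$ negative examples that are all strictly closer to it than all but at most $q-1$ positive examples. Otherwise it is *positive*.

## 3 Problems

A *counterfactual* for $x$ is a point of $\mathbb R^d$ whose label differs from that of $x$. A set $X$ of coordinates is a *sufficient reason* for $x$ if no counterfactual agrees with $x$ on $X$. The following problems are from [1]. Each receives rational $S^+$, $S^-$ and $x$.

| Problem | Further input | Question |
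|---|---|---|
| $k$-Counterfactual Explanation | rational $\ell>0$ | Is there a counterfactual within distance $\ell$ of $x$? |
| $k$-Check Sufficient Reason | set $X$ | Is $X$ a sufficient reason? |
| $k$-Minimal Sufficient Reason | set $X$ | Is $X$ an inclusion-minimal sufficient reason? |
| $k$-Minimum Sufficient Reason | integer $\ell$ | Is there a sufficient reason of size at most $\ell$? |

We do not assume that the norm is computable, so our reductions receive the information they need about it as advice. Throughout, *hard* refers to polynomial-time many-one reductions with polynomial-length advice. For a fixed norm, the advice depends only on the input length. A polynomial-time algorithm for any of the hard problems below would give $\mathrm{NP}\subseteq\mathrm{P/poly}$, and so collapse the polynomial hierarchy [11].

**Theorem 1.** *For every non-Euclidean symmetric norm, the following statements hold.*

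1. *$k$-Counterfactual Explanation is NP-hard for every odd $k\ge1$.*
2. *For every odd $k\ge3$, it is NP-hard to decide whether $x$ has any counterfactual. Moreover, $k$-Check Sufficient Reason and $k$-Minimal Sufficient Reason are coNP-hard.*
3. *$k$-Minimum Sufficient Reason is $\Sigma_2^p$-hard for every odd $k\ge3$.*

*Hardness holds even when all numerators and denominators are polynomially bounded.*

Together with the Euclidean algorithms of [1], this gives a dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix an odd $k$ and a symmetric norm. Then $k$-Counterfactual Explanation is in $\mathrm P$ if and only if the norm is Euclidean. For $k\ge3$, the same holds for $k$-Check Sufficient Reason and $k$-Minimal Sufficient Reason.*

## 4 Gadgets in Non-Euclidean Norms

**Definition 1.** An *$(m,D)$-gadget* consists of vectors $u\ge0$ and $v^1,\dots,v^m$, and a set $W=-W$ of at most $D$ vectors of norm at most $2$, all in $\mathbb R^D$, subject to the conditions below.

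The $v^i$ have disjoint supports, called *blocks*. Each $v^i$ has a *key* coordinate, where it equals a common number $\beta\ge1/D$. Coordinates in the blocks are *active*, and the others are *pinned*. Put $v=\sum_i v^i$, and let $u^\circ$ be $u$ with its active coordinates set to zero. We require
$$0.9\le\|u^\circ\|\le1.1,\qquad \|u-u^\circ\|_1+\|v\|_1\le0.1 .$$
The gadget has one of two types.

- *Plain:* $u=u^\circ$. We put $Q=\{h:|h_j|\le|v_j|\text{ for all }j\}$.
- *Paired:* $v^i=\beta(e_{2i-1}-e_{2i})$, all active coordinates of $u$ equal some $\alpha\ge\beta$, and $\|u+v\|\ge\|u^\circ\|+1/D$. We put $Q=\{\sum_i c_iv^i:|c_i|\le1\}$.

The *corners* are the $2^m$ vectors $\sum_i\pm v^i$. By symmetry, $\|u+h\|$ has the same value $r$ at all corners $h$. The *defect* of $h\in Q$ is $\operatorname{def}(h)=\|v\|_1-\|h\|_1$; note that $\|u+h\|=r\pm\operatorname{def}(h)$. The two main conditions are:

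- **(G1)** $\|w+h\|\ge r+1/D$ for all $w\in W$ and all corners $h$.
- **(G2)** If $h\in Q$ and $\|w+h\|\ge\|u+h\|-1/D$ for all $w\in W$, then $\operatorname{def}(h)\le\beta/(100m)$.

The Euclidean norm has no gadget. Indeed, $|w+h|^2-|u+h|^2$ is affine in $h$, so if it is positive at the corners, it is positive at $0$.

**Theorem 2.** *There is an absolute constant $c$ such that every non-Euclidean symmetric norm has an $(m,m^c)$-gadget for all large $m$. Its entries can be taken to be rationals with polynomially bounded denominators.*

All the gadgets we construct have $\|u^\circ\|=1\pm o(1)$. Rounding their entries toward zero to multiples of $D^{-4}$ moves each vector by at most $D^{-3}$ and shrinks $Q$. It therefore gives an $(m,2D)$-gadget, so we may ignore rationality.

*For the rest of this section, $m$ is large and we assume that there is no $(m,m^c)$-gadget.* All dimensions and inverse precisions below are bounded by absolute powers of $m$, and $c$ is chosen large enough relative to them. We verify (G1) and (G2) using $N$ in place of the norm. This changes margins only by a constant factor.

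### 4.1 Small coordinates contribute quadratically

Let $\varepsilon\le m^{-10}$ be the inverse of an integer, and let $t\le\varepsilon^{13}$. Put
$$J=4/\varepsilon,\qquad K=\varepsilon^{-9},\qquad n_0=JK+2m.$$
For $\xi\in\mathbb R^J$, let $b(\xi)$ consist of $J$ *groups*, the $l$-th containing $K$ copies of $\xi_l$. The *ballast at scale $t$* is $b_t=b(\xi^0)$, where $\xi^0_l=l\varepsilon t$.

Let $Z$ be a nonempty set of vectors of a common polynomial dimension and of norm $1\pm3\varepsilon$. We call $G$ a *slope bound* for $(Z,t)$ if the following holds for all $z\in Z$ and $y\in[-5t,5t]^{n_0}$: on the coordinates of $y$, every subgradient of $N$ at $z\oplus y$ has entries of absolute value at most $G$.

**Lemma 1.** *Let $G\in[t,4]$ be a slope bound for $(Z,t)$. There is $\kappa\ge0$ such that, for all $z\in Z$ and all real $x$ with $|x|\le t$, the last entry of every subgradient of $N$ at $z\oplus b_t\oplus x$ equals $2\kappa x\pm\varepsilon^{1/10}G$.*

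*Proof.* We may assume that the vectors of $Z$ are nonnegative.

*Step 1: additivity at stable points.* Fix $z\in Z$ and put $\sigma=\varepsilon^7t$. For $y\in[-5t,5t]^{2m}$, define
$$F_y(\xi)=N(z\oplus b(\xi)\oplus y)/K .$$
On $[0,5t]^J$, these functions are convex and $G$-Lipschitz in each variable. They satisfy
$$0\le F_y-F_0\le 10mtG/K\le\varepsilon G\sigma .$$

Call $(z,\xi)$ *stable* if $\|\xi-\xi^0\|_\infty\le\varepsilon t/3$ and $\Delta_{\sigma e_l}F_0(\xi)\le\varepsilon G\sigma$ for all $l$. The integral of $\Delta_{\sigma e_l}F_0$ along a segment in direction $e_l$ telescopes to at most $2G\sigma^2$. So the average of $\sum_l\Delta_{\sigma e_l}F_0$ over a cube of side $\varepsilon^4t$ is at most $8\varepsilon^2G\sigma$. Hence every such cube within the allowed range contains a stable $\xi$.

Fix a stable $(z,\xi)$. Put $p_l=(F_0(\xi+\sigma e_l)-F_0(\xi))/\sigma$ and $p_0=\xi_0=0$. Let $g$ be a subgradient of $N$ at $z\oplus b(\xi)\oplus y$. Its group averages $\bar g_l$ form a subgradient of $F_y$. Comparing them with forward and backward differences gives $\bar g_l=p_l\pm2\varepsilon G$. By Proposition 1(b), the entry of $g$ at a coordinate $y_j\in(\xi_l,\xi_{l+1})$ therefore lies in
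$$[\,p_l-2\varepsilon G,\ p_{l+1}+2\varepsilon G\,].\tag{1}$$

These bounds do not depend on the other coordinates of $y$. The integrals of the upper and lower bounds differ by at most $2\varepsilon t\,(G+4\varepsilon GJ)=O(\varepsilon Gt)$. Define the *profile*
$$\psi(x)=N(z\oplus b(\xi)\oplus x)-N(z\oplus b(\xi)).$$
It is even, convex and $G$-Lipschitz on $[-5t,5t]$. Raising the coordinates of $y$ one at a time gives, for $\|y\|_\infty\le3.5t$,
$$N(z\oplus b(\xi)\oplus y)=N(z\oplus b(\xi))+\sum_j\psi(y_j)\pm O(m\varepsilon Gt).\tag{2}$$

*Step 2: all second differences agree.* Let $\psi$ and $\tilde\psi$ be the profiles of stable points $(z,\xi)$ and $(\tilde z,\tilde\xi)$. Let $0<\beta\le t$ and $\alpha,\tilde\alpha\in\{0\}\cup[\beta,2t]$. We claim that
$$\Delta_\beta\tilde\psi(\tilde\alpha)=\Delta_\beta\psi(\alpha)\pm2\varepsilon^{1/3}Gt.\tag{3}$$

Put $\chi(x)=\Delta_x\tilde\psi(\tilde\alpha)-\Delta_x\psi(\alpha)$. If (3) fails, we may assume $\chi(\beta)>2\varepsilon^{1/3}Gt$ by exchanging the two sides. Replace $\beta$ by a maximizer of $\chi(x)-\varepsilon^{1/3}Gx$ on $[0,\beta]$. Since $\chi(x)\le2Gx$, the new $\beta$ is at least $\varepsilon^{1/3}t/2$. Moreover,
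$$\chi(x)\le\chi(\beta)-\varepsilon^{1/3}G(\beta-x)\qquad(0\le x\le\beta).$$

We build a gadget with $v^i=\beta(e_{2i-1}-e_{2i})$. If $\alpha>0$ and $\psi(\alpha+\beta)\ge\varepsilon Gt$, take the paired type with $u=\alpha\mathbf 1^{2m}\oplus z\oplus b(\xi)$. Otherwise take the plain type with $u=0^{2m}\oplus z\oplus b(\xi)$. In either case (2) gives, for $h\in Q$,
$$N(u+h)=\text{const}+\tfrac12\sum_j\Delta_{h_j}\psi(\alpha)\pm O(m\varepsilon Gt).$$
(In the plain case with $\alpha>0$, both $\psi(h_j)$ and $\Delta_{h_j}\psi(\alpha)$ are $O(\varepsilon Gt)$.)

Let $W=\{\pm w\}$ with $w=\tilde\alpha\mathbf 1^{2m}\oplus\lambda(\tilde z\oplus b(\tilde\xi))$. By continuity, we can choose $\lambda=1\pm O(\varepsilon)$ so that $N(w+v)=N(u+v)+\varepsilon Gt$. Then (G1) holds by symmetry. By homogeneity, the factor $\lambda$ changes each profile term in (2) by $O(\varepsilon Gt)$. So for $h\in Q$,
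$$\begin{aligned}\tfrac12\big(N(w+h)+N(w-h)\big)-N(u+h)&=\tfrac12\sum_{j\le 2m}\big(\chi(|h_j|)-\chi(\beta)\big)\pm O(m\varepsilon Gt)\\&\le-\tfrac12\varepsilon^{1/3}G\operatorname{def}(h)+O(m\varepsilon Gt).\end{aligned}$$
The hypothesis of (G2) thus forces $\operatorname{def}(h)=O(m\varepsilon^{2/3}t)\le\beta/(100m)$. We have built a gadget, a contradiction. This proves (3).

*Step 3: all profiles are the same quadratic.* Take $\beta=\varepsilon^{1/9}t$, and define $\kappa=\psi(\beta)/\beta^2$ from one fixed profile. By (3), every profile satisfies
$$\Delta_\beta\psi(i\beta)=2\kappa\beta^2\pm2\varepsilon^{1/3}Gt$$
for integers $0\le i\le2t/\beta$. Summing shows that its average slope on $[i\beta,(i+1)\beta]$ is $(2i+1)\kappa\beta\pm O(\varepsilon^{1/9}G)$. In particular, $\kappa t=O(G)$. By convexity, the slopes of $\psi$ at $x\in[0,1.9t]$ are $2\kappa x\pm O(\varepsilon^{1/9}G)$. By (1), every stable point then satisfies
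$$p_l=2\kappa\xi_l^0\pm O(\varepsilon^{1/9}G)\qquad\text{whenever }\xi^0_l\le1.5t.$$

*Step 4: removing stability.* Fix $z$ and $x$. Let $\bar g$ be the vector of group averages of a subgradient at $z\oplus b_t\oplus x$. For either sign, choose a stable $\xi$ in the cube of side $\varepsilon^4t$ centered at $\xi^0\pm\frac14\varepsilon te_l$. Let $\bar g'$ be the group averages of a subgradient at $z\oplus b(\xi)\oplus x$.

Convexity gives $\langle\bar g'-\bar g,\xi-\xi^0\rangle\ge0$, and hence $\pm(\bar g'_l-\bar g_l)\ge-32\varepsilon^2G$. Using both signs, we get $\bar g_l=2\kappa\xi^0_l\pm O(\varepsilon^{1/9}G)$ whenever $\xi_l^0\le1.5t$. The lemma follows from Proposition 1(b), by comparing $|x|$ with the neighboring groups. ∎

We next combine scales to remove the unknown slope bound.

**Proposition 2.** *Let $\delta\le1/m$ be an inverse integer power of $m$, and put $\varepsilon=\delta^{20}$ and $s=\varepsilon^{52}$. Let $d\ge1/s$ be polynomial in $m$. There are $\kappa\ge0$ and a vector $b\ge0$, with $\|b\|\le\varepsilon^2$ and at most $\varepsilon^{-11}$ coordinates, that have the following property. If $z\in\mathbb R^d$ has norm $1\pm\varepsilon$, and $g$ is a subgradient of $N$ at $z\oplus b$, then*
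$$g_j=2\kappa z_j\pm\delta(1+\kappa)(|z_j|+d^{-2})\qquad\text{for all $j\le d$ with }|z_j|\le s.\tag{4}$$

*Proof.* Put $t_i=5^{-i}\varepsilon^{13}$, and let $I=O(\log m)$ be least with $t_{I-1}\le d^{-2}$. Take $b=b_{t_0}\oplus\dots\oplus b_{t_{I-1}}$. For $0\le i\le I$, let
$$Z_i=\{z\oplus y\oplus b_{t_0}\oplus\dots\oplus b_{t_{i-1}}:\ z\in\mathbb R^d,\ \|z\|=1\pm2\varepsilon,\ y\in[-5t_0,5t_0]^{(I-i)n_0}\}.$$
Let $G_i$ be the least slope bound for $(Z_i,t_i)$, and put $M_i=1+G_i/t_i$. Lemma 1, applied with $G=M_it_i$, gives a number $\kappa_i$ and an error of $\delta^2M_it_i$.

Consider a vector and a coordinate that occur in the definition of $G_{i+1}$ or $G_{i+2}$. Up to order and zero padding, the vector has the form $z'\oplus b_{t_i}\oplus x$, where $z'\in Z_i$ and $x$ is the chosen coordinate. The values of $|x|$ range over $[0,t_i]$ and $[0,t_i/5]$, respectively. Hence
$$M_{i+1}=1+10\kappa_i\pm5\delta^2M_i,\qquad M_{i+2}=1+10\kappa_i\pm25\delta^2M_i .$$

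Since $M_i\ge1$ and $M_0\le4/t_0$, some $i_0\le\log_2(4/t_0)$ satisfies $M_{i_0}\le2M_{i_0+1}$. Note that $t_{i_0}\ge t_0^4=s$. Whenever $M_i\le2M_{i+1}$, the display gives $M_{i+2}=M_{i+1}(1\pm60\delta^2)$. By induction, $M_i=M_{i_0+1}(1\pm O(I\delta^2))$ for all $i>i_0$.

Put $\kappa=(M_{i_0+1}-1)/10$. For $i_0\le i<I$, we obtain
$$M_i=O(1+\kappa),\qquad \kappa_i=\kappa\pm O(I\delta^2)(1+\kappa).$$
Given $z_j$, take the largest $i$ in this range with $t_i\ge|z_j|$. Then $t_i\le5|z_j|+d^{-2}$, and the conclusion of Lemma 1 at scale $t_i$ gives (4). ∎

We use this proposition at three precisions. Write $\varepsilon_i,s_i,b_i$ for the objects associated with $\delta_i$, and choose
$$\delta_1=m^{-5},\qquad\delta_2=s_1^3,\qquad\delta_3=s_2^{20},\qquad d=1/s_3 .$$
All three versions of (4) apply to the coordinate $s_3$ of a unit vector $\lambda\oplus s_3\oplus b_1\oplus b_2\oplus b_3$. Comparing them shows that the third value of $\kappa$ works for all three, with $O(\delta_i)$ in place of $\delta_i$. We fix this $\kappa$ and write $\bar\kappa=1+\kappa$. The first version gives $\bar\kappa=O(1/s_1)$.

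Integrating (4) yields
$$N(z\oplus y\oplus b_i)=N(z\oplus b_i)+\kappa|y|^2\pm O(\delta_i\bar\kappa)(|y|^2+d^{-3}).\tag{5}$$
This holds whenever $z\oplus y\in\mathbb R^d$, $\|y\|_\infty\le s_i$, and both $z$ and $z\oplus y$ have norm $1\pm\varepsilon_i$.

### 4.2 No direction has larger curvature

Put $n=m+1000/s_2^2$ and $\hat N(z)=N(z\oplus b_3)$.

**Lemma 2.** *If $z,y\in\mathbb R^n$, $\|z\|=1\pm\varepsilon_3/4$ and $|y|\le s_3$, then*
$$\min\{\hat N(z+y),\hat N(z-y)\}\le\hat N(z)+\kappa|y|^2+2\delta_2\bar\kappa s_3^2 .$$

*Proof.* Suppose this fails at $z$. Put $E(y)=\min_\pm\hat N(z\pm y)-\hat N(z)$. This function is even, and $E(2y)\ge2E(y)$ by convexity. Let $y^*$ maximize $E(y)-(\kappa+\delta_2\bar\kappa)|y|^2$ over $|y|\le s_3$, and put $\rho=|y^*|$. The maximum exceeds $\delta_2\bar\kappa s_3^2$. If $\rho\le s_3/2$, comparison with $2y^*$ gives $E(y^*)\le6\bar\kappa\rho^2$. So in all cases $\rho^2\ge\delta_2s_3^2/6$.

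Take $m$ disjoint sets of $n$ coordinates, and let $v^i$ be a copy of $y^*$ on the $i$-th set. After replacing $y^*$ by $-y^*$ if necessary, it has an entry $\beta\ge\rho/\sqrt n$, which we take as the key. Let $u=0^{mn}\oplus\lambda\oplus b_3$. Let $w^i$ equal $z$ on the $i$-th set, $b_3$ on the last coordinates, and zero elsewhere. Put $W=\{\pm w^1,\dots,\pm w^m\}$.

Choose $\lambda=1\pm\varepsilon_3/2$ so that $N(u+v)=\min_\pm N(w^1\pm v)-\delta_3\rho^2$. Then (G1) holds for the plain type, by symmetry.

Let $h\in Q$, and let $h^i$ be its restriction to the $i$-th set. Apply (5) to all of $h$ in $u+h$, and to the sets other than the $i$-th in $w^i\pm h$. This gives
$$\min_\pm N(w^i\pm h)-N(u+h)=\text{const}+E(h^i)-\kappa|h^i|^2\pm O(m\delta_3\bar\kappa\rho^2).$$
We compare with $h=v$ and use the maximality of $y^*$. The left side is then at most
$$-\delta_2\bar\kappa(\rho^2-|h^i|^2)+O(m\delta_3\bar\kappa\rho^2).$$
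Under the hypothesis of (G2), every $i$ therefore satisfies
$$\sum_j(|y^*_j|-|h^i_j|)^2\le\rho^2-|h^i|^2=O(m\delta_3/\delta_2)\rho^2 .$$
Hence $\operatorname{def}(h)=O\big(m\sqrt{nm\delta_3/\delta_2}\big)\rho\le\beta/(100m)$. We have built a gadget, a contradiction. ∎

We will use the following observation twice.

> **(M)** If a convex function is at most $A$ at both ends of a segment and at most $A-B$ at some point of it, where $B\ge0$, then it is at most $A-B/2$ at the midpoint.

**Lemma 3.** *We have $\kappa\ge1/10$. Moreover, let $a$ have $n-m$ equal positive entries, with $\kappa|a|^2=1$. Then for $x\in\mathbb R^m$ with $\|x\|\le1$ and for $0\le\tau\le2$,*
$$N(x\oplus\tau a)=N(x)+\tau^2\pm O(\delta_2).\tag{6}$$

*Proof.* Let $y^*$ be a point of greatest Euclidean length in $B=\{y\in\mathbb R^2:\hat N(y)\le1\}$, so that $|y^*|\le\sqrt2$. The chord of $B$ perpendicular to $y^*$ through $(1-s_3^2/4)y^*$ has length at most $2s_3$. Move this chord toward $0$ until its length is exactly $2s_3$. By convexity along $[0,y^*]$ and (M), the value of $\hat N$ at its midpoint is at most $1-s_3^2/9$. Lemma 2 gives $1/9\le\kappa+2\delta_2\bar\kappa$, so $\kappa\ge1/10$. Consequently $\bar\kappa=O(\kappa)$, and the entries of $a$ are at most $s_2/10$.

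Next, $\|4a\|>1$. Otherwise, choose $\lambda$ with $\|\lambda\oplus4a\|=1$ and take a subgradient $g$ of $N$ at $z=\lambda\oplus4a\oplus b_2$. By (4), the coordinates of $4a$ contribute $32\pm o(1)$ to $\langle g,z\rangle$. The other contributions are nonnegative, but $\langle g,z\rangle=2N(z)<3$.

Put $\phi(\tau)=N(x\oplus\tau a)$. Suppose that $0\le\tau<\tau'$ and $1-\varepsilon_2\le\phi(\tau)\le\phi(\tau')=1$. Then $\tau'<4$, so (4) applies along the segment. Integrating it and then removing $b_2$ gives
$$\phi(\tau')-\phi(\tau)=(\tau'^2-\tau^2)(1\pm O(\delta_2))\pm O(\varepsilon_2^2)\phi(\tau').$$
This argument applies to every $x\in\mathbb R^m$. By homogeneity, the estimate therefore holds whenever $\phi(\tau)\ge(1-\varepsilon_2)\phi(\tau')$.

Partition $[0,\tau]$ from the top so that $\phi$ drops by the factor $1-\varepsilon_2$ on each interval, except possibly the last. The additive errors form a geometric series with sum $O(\varepsilon_2)\phi(\tau)$. This gives (6). ∎

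The direction $a$ acts as an extra Euclidean coordinate. We use it to turn Lemma 2 into a global statement about
$$R(x)=\kappa|x|^2-N(x).$$

**Lemma 4.** *If $0\le x\le x'\le\mathbf 1^m$ coordinatewise, then $R(x)\le R(x')+\kappa m^{-10}$.*

*Proof.* Fix $y\in[0,\frac1{2m}]^{m-1}$. For $|\xi|\le\frac1{2m}$, put $\Phi(\xi,\tau)=\hat N(\xi\oplus y\oplus\tau a)$, and let $f(\xi)$ be the positive solution $\tau$ of $\Phi(\xi,\tau)=1$. The function $f$ is even and concave. By (6),
$$f(\xi)^2=1-N(\xi\oplus y)\pm O(\delta_2),\qquad 0.8\le f(\xi)\le1.1 .$$
By (6) and convexity, the slopes of $\Phi$ in $\tau\in[\frac12,\frac32]$ are $2\tau\pm O(\sqrt{\delta_2})$. Its slopes in $\xi$ on the graph of $f$ are at most $2$ in absolute value. So $f$ is $2$-Lipschitz.

Let $\omega=s_3/10$. Consider the chord of the graph over $[\xi-\omega,\xi+\omega]$, and let $p$ be its slope. Its midpoint lies $-\Delta_\omega f(\xi)/2$ below the graph. Half of the chord is the vector $\omega(1\oplus0\oplus pa)$, whose squared length is $\omega^2(1+p^2/\kappa)\le s_3^2$. Lemma 2, applied at the midpoint, gives
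$$-f(\xi)\,\Delta_\omega f(\xi)\le\omega^2\big(\kappa+p^2+O(\kappa\sqrt{\delta_2})\big).$$
Therefore
$$\Delta_\omega(f^2)(\xi)\ge2f(\xi)\Delta_\omega f(\xi)+2\omega^2p^2\ge-2\kappa\omega^2(1+C\sqrt{\delta_2})$$
for an absolute constant $C$.

So $f(\xi)^2+\kappa(1+C\sqrt{\delta_2})\xi^2$ is even and convex on the grid $\omega\mathbb Z$, and hence nondecreasing on its nonnegative part. Up to an additive constant, this function equals $R(\xi\oplus y)\pm O(\kappa\sqrt{\delta_2})$. Thus $R(\xi\oplus y)$ is nondecreasing in $\xi\in[0,\frac1{2m}]$ up to an error of $O(\kappa\sqrt{\delta_2})$. Rescaling by $2m$ and changing one coordinate at a time gives a total error of $O(\kappa m^3\sqrt{\delta_2})\le\kappa m^{-10}$. ∎

### 4.3 Proof of Theorem 2

We now use that the norm is non-Euclidean. Fix $x^0\ge0$, independent of $m$, with $|x^0|=1$ and $N(x^0)\ne1$. By Lemma 4, both $R(e_1)=\kappa-1$ and $R(x^0)=\kappa-N(x^0)$ are at least $-\kappa m^{-10}$. Hence one of them is at least $2c_0\kappa$, where $c_0\in(0,1)$ depends only on the norm. Lemma 4 then gives $R(\mathbf 1^m)\ge c_0\kappa$.

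The invariant subgradient at $\mathbf 1^m$ gives $N(\mathbf 1^m-\xi e_1)\ge(1-2\xi/m)N(\mathbf 1^m)$. With $\xi=c_0/(100m^2)$, we get
$$R(\mathbf 1^m-\xi e_1)\le(1-2\xi/m)R(\mathbf 1^m)+\kappa\xi^2\le R(\mathbf 1^m)-c_0\kappa\xi/m .$$
If $x\in[-1,1]^m$ and $m-\|x\|_1>1/(100m)$, then some $|x_j|\le1-\xi$. For such $x$, Lemma 4 and symmetry give
$$R(x)\le R(\mathbf 1^m)-\Omega(\kappa m^{-3}).\tag{7}$$

Take the plain type with $v^i=s_1e_i$, $u=0^m\oplus a$ and $W=\{\pm w\}$, where $w=0^m\oplus\lambda\oplus b_1$. Choose $\lambda=1\pm O(\varepsilon_1^2)$ so that $N(w+v)=N(u+v)+\delta_2$. Then (G1) holds. For $h\in Q$, apply (5) to $w+h$ and (6) to $u+h$:
$$N(w+h)-N(u+h)=R(h)-R(v)\pm O(\kappa m^{-4}s_1^2).$$
Since $R(h)=s_1^2R(h/s_1)$, inequality (7) gives (G2). This final contradiction proves Theorem 2. ∎

## 5 Abductive Explanations

Let $\varphi$ be a CNF formula on $m$ variables, with $m$ large. Fix a gadget from Theorem 2, and put $\tau=D^{-6}$. Corners represent truth assignments, with the sign $+$ meaning true. We will place a negative example at the origin and write candidate points as $u+h$.

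Condition (G2) concerns only points of $Q$, whereas a counterfactual may lie anywhere. Our first task is to confine it. Call $h$ *almost extreme* if it is within $\ell_1$-distance $D^{-3}$ of a point of $Q$ with defect at most $\beta/(100m)$.

**Lemma 5.** *There are a set $A$ of $O(D)$ rational points and a set $S$ of coordinates with the following properties.*

*(a) $S$ contains a pinned coordinate. It contains no active coordinate in the plain case, and all of them in the paired case.*

*(b) $\|u+h-a\|\ge r+\tau^2$ for all corners $h$ and all $a\in A$.*

*(c) If $\|u+h\|<\|u+h-a\|$ for all $a\in A$, and $\sum_{j\in S}h_j\ge-\tau$, then $h$ is almost extreme.*

*Proof.* Let $g$ be an invariant subgradient of the norm at $u+v$, and let $o$ be a pinned coordinate with largest $g_o$. Pinned coordinates contribute at least $0.8$ to $\langle g,u+v\rangle=r$, so $g_o\ge1/(2D)$. Call a pinned coordinate $j$ *heavy* if $g_j\ge g_o/2$, and *light* otherwise. Light coordinates have $u_j<u_o$, by Proposition 1(b) and invariance.

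Let $S$ consist of the heavy coordinates, together with the active ones in the paired case. Let $A$ consist of the points $u-w$ for $w\in W$, and of the mirror points of the following inequalities in $z$.

| Coordinates | Inequalities |
|---|---|
| heavy $j$ | $z_j<u_j+\tau$ |
| light $j$ | $z_o+z_j<u_o+u_j+\tau$ and $z_o-z_j<u_o-u_j+\tau$ |
| active $j$, plain case | $z_o\pm z_j<u_o+\lvert v_j\rvert+\tau$, for both signs |
| block $\{j,j'\}$, paired case | $z_j,z_{j'}<\alpha+\beta+\tau$ and $z_j+z_{j'}<2\alpha+\tau$ |

For (b), the points $u-w$ are handled by (G1). For a mirror point $a$, symmetry lets us assume $h=v$. Put $z=u+v$.

For a light $j$, the vector $z-a$ is a signed permutation of $z+\tau(e_o\pm e_j)$, whose norm is at least $r+\tau g_o/2$. In the other cases, a permutation of $z-a$ dominates some $z+\tau e_l$ in absolute value. Here $l=j$ for heavy $j$, $l=o$ in the plain active case, and $l$ is the key of the block in the paired case. In each case $g_l\ge1/(4D)$. For the key, this follows from
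$$0.1\,g_l\ge\langle g,z-u^\circ\rangle\ge r-\|u^\circ\|\ge1/D .$$
So $\|z-a\|\ge r+\tau/(4D)$, which proves (b).

For (c), Proposition 1(c) shows that $z=u+h$ satisfies all the listed inequalities. Thus every heavy $h_j$, and every block sum in the paired case, is less than $\tau$. Their total is at least $-\tau$, so each is at least $-D\tau$. In particular, $h_o\ge-D\tau$. The remaining inequalities now place $h$ within $\ell_1$-distance $O(D^2\tau)$ of a point of $Q$. Because $A$ contains the points $u-w$, that point satisfies the hypothesis of (G2). ∎

We state the encoding of clauses in slightly greater generality, for use in Section 6.

**Lemma 6.** *Let $v^1,\dots,v^m$ have disjoint supports, key entries $\beta_i\ge\beta>0$, and sum $v$ with $\|v\|_1\le0.1$. Let $r\in[0.9,1.2]$. For every nonempty clause $C$ on distinct variables, there is a vector $w_C$ such that:*

*(a) $\|w_C+h\|\ge r+\beta/(2m)$ for every corner $h$ that satisfies $C$.*

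*(b) $\|w_C+h\|\le r-\beta/(4m)$ if $|h_j|\le|v_j|$ for all $j$ and each key of $h$ is within $\beta/(2m)$ of that of a corner falsifying $C$.*

*Proof.* Let $C$ have $p$ literals, and let $T$ be $v$ with their keys removed. Put $\phi(t)=\|t\mathbf 1^p\oplus T\|$, and choose $t_0>0$ with $\phi(t_0)=r$. Then $0.8/p\le t_0\le r$. Since $\phi(0)\le0.1$, convexity gives
$$\phi(t_0+x)\ge r+x/2,\qquad\phi(t_0-x)\le r-x/2\qquad(0\le x\le t_0).$$

On the key of each variable $i$ of $C$, let $w_C$ equal $t_0-\beta/p+\beta_i$, multiplied by the sign of the literal. Let $w_C$ be zero elsewhere. In case (a), the absolute values of these $p$ entries of $w_C+h$ have average at least $t_0+\beta/p$. In case (b), they are all at most $t_0-\beta/(2m)$. Proposition 1(a) finishes the proof. ∎

For our gadget, $t_0$ depends only on $p$. The advice consists of the gadget, $A$, $S$, and these $m$ numbers rounded to precision $D^{-4}$. Put
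$$A_\varphi=A\cup\{u-w_C:C\in\varphi\}.$$
Since $\beta/m\ge D^{-2}$, Lemmas 5 and 6 give the following two statements.

- **(Y)** If a corner $h$ satisfies $\varphi$, then $\|u+h-a\|\ge r+\tau^2$ for all $a\in A_\varphi$.
- **(N)** Suppose that $h$ is almost extreme and $\|u+h\|<\|u+h-a\|$ for all $a\in A_\varphi$. Then the keys of $h$ are nonzero and their signs satisfy $\varphi$.

To handle $k=2q-1$ neighbors, define the *copies of $a$ toward $c$* to be the $q$ points $a+l\theta(c-a)$ with $0\le l<q$. Here $\theta$ is an inverse polynomial, small enough that the copies are within $\tau^2/4$ of $a$. Suppose that $|S^-|=q$, that $c\in S^-$, and that $S^+$ contains these copies. A negative point is then strictly closer to $c$ than to some copy. By convexity,
$$z\text{ is negative}\ \Longrightarrow\ \|z-c\|<\|z-a\|.\tag{8}$$

**Theorem 3.** *Let $k\ge3$ be odd. From $\varphi$ and the advice, one can construct in polynomial time a classifier with the following properties.*

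*(a) $u+h$ is negative for every corner $h$ that satisfies $\varphi$.*

*(b) Whenever $u+h$ is negative, the keys of $h$ are nonzero and their signs satisfy $\varphi$.*

*Proof.* Let $S^-$ consist of $0$, $2u$, and $q-2$ further points within $\tau^2/4$ of $0$. Let $S^+$ consist of the copies toward $0$ of the points of $A_\varphi$, and the copies toward $2u$ of the points $2u-a$ with $a\in A$.

If $h$ is a corner, so is $-h$. Hence $u+h$ is at distance $r$ from both $0$ and $2u$. Statement (a) now follows from (Y), together with Lemma 5(b) applied to $-h$.

If $u+h$ is negative, then (8) shows that both $h$ and $-h$ satisfy the distance hypothesis of Lemma 5(c). One of them has a nonnegative sum over $S$, and is thus almost extreme. Since $Q=-Q$, both are almost extreme. Statement (b) follows from (N). ∎

Taking the formula with no clauses gives an unconditional consequence. In every non-Euclidean symmetric norm, there is a 3-NN classifier of size polynomial in $m$ whose negative region has at least $2^m$ connected components.

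*Proof of Theorem 1(2).* In Theorem 3, the point $x=u$ is positive. It has a counterfactual if and only if $\varphi$ is satisfiable. Equivalently, the empty set is a sufficient reason, necessarily a minimal one, if and only if $\varphi$ is unsatisfiable. ∎

*Proof of Theorem 1(3).* Umans [12] proved that the following problem, *Shortest Implicant Core*, is $\Sigma_2^p$-complete. The input is a DNF formula $\Psi$, one of its terms $t$, and an integer $\ell$. The question is whether some set of at most $\ell$ literals of $t$ implies $\Psi$. We may assume $\ell\le|t|$.

Split the long clauses of $\neg\Psi$ using fresh variables, obtaining a 3-CNF formula $\varphi_0$. A set $t'\subseteq t$ implies $\Psi$ exactly when $\varphi_0\wedge t'$ is unsatisfiable. Following a copying idea from [13], replace each variable $y$ outside $t$ by $y_0\vee\dots\vee y_\ell$. Multiplying out gives a CNF formula $\varphi$ of polynomial size.

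Apply Theorem 3 to $\varphi$. Let $x=u+h$, where the corner $h$ makes $t$ true and all the copies $y_l$ false. This assignment falsifies $\varphi$, so $x$ is positive.

If $t'\subseteq t$ implies $\Psi$, then its keys form a sufficient reason, by Theorem 3(b). Conversely, let $X$ be a sufficient reason with $|X|\le\ell$. Let $t'$ consist of the literals of $t$ whose blocks meet $X$, and suppose that $\varphi_0\wedge t'$ has a model. For each variable $y$ outside $t$ that is true in this model, make true one copy whose block avoids $X$. Leave the other copies false. By Theorem 3(a), this gives a negative point that agrees with $x$ on $X$, a contradiction. So $t'$ implies $\Psi$. ∎

## 6 Counterfactual Explanations

We now prove Theorem 1(1), by reduction from 3-SAT. When $k=1$, the second negative example used in Theorem 3 is not available. We try to obtain the inequality $\sum_{j\in S}h_j\ge-\tau$ from a very large ball around the input point. This works unless the norm has a sharp kink, and in that case the kink yields a different reduction. The advice records which case holds.

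Put $L=D^{40}$, $\lambda=\|\mathbf 1_S\|$ and $\gamma=\tau/(3D)$. The invariant subgradient of the norm at $\mathbf 1_S$ is $\frac{\lambda}{|S|}\mathbf 1_S$, and $\lambda/|S|\ge1/D$.

### 6.1 The case $\|L\mathbf 1_S-v\|\le L\lambda+\gamma$

Take $x=u+L\mathbf 1_S$ and a rational $\ell\in[L\lambda+\gamma,\,L\lambda+2\gamma]$. Let $S^-$ consist of $0$ and $q-1$ further points within $\tau^2/4$ of it. Let $S^+$ consist of the copies toward $0$ of the points of $A_\varphi\cup\{x\}$. By (8), $x$ is positive.

By Lemma 5(a) and symmetry, the points $u+h$, for corners $h$, are all at the same distance from $x$. This distance is at most $\ell$. So (Y) gives a counterfactual within distance $\ell$ when $\varphi$ is satisfiable.

Conversely, let $u+h$ be a counterfactual within distance $\ell$. Then
$$L\lambda+2\gamma\ge\|L\mathbf 1_S-h\|\ge L\lambda-\frac{\lambda}{|S|}\sum_{j\in S}h_j ,$$
so $\sum_{j\in S}h_j\ge-\tau$. By (8), Lemma 5(c) and (N), the formula $\varphi$ is satisfiable.

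### 6.2 The case $\|L\mathbf 1_S-v\|>L\lambda+\gamma$

Put $p=\mathbf 1_S/\lambda$ and $\sigma=1/(L\lambda)$, so that $\|p-\sigma v\|>1+\gamma\sigma$. Reorder the coordinates to write $p=y^0\oplus p'$ with $y^0\in\mathbb R^2$, and define $e',e\in\mathbb R^2$, as follows.

- In the plain case, use one active coordinate and one coordinate of $S$. Then $y^0=(0,1/\lambda)$. Put $e'=(1,0)$ and $e=(0,1)$.
- In the paired case, use one block. Then $y^0=(1/\lambda,1/\lambda)$. Put $e'=(1,-1)$ and $e=(1,1)$.

The vector $-v$ is a convex combination of images of $e'$ under signed permutations that fix $p$. Hence
$$\|p+\sigma e'\|>1+\gamma\sigma.\tag{9}$$
From here on we use only (9), so we discard the gadget and reuse its letters. Put
$$r=1+\gamma\sigma/2,\qquad s=\frac{\gamma\sigma}{200m},\qquad\Gamma=\frac{\gamma^4s}{16}.$$

**Lemma 7.** *Let $\|T\|\le\gamma\sigma/4$, and put $f(y)=\|y\oplus p'\oplus T\|$ for $y\in\mathbb R^2$. Choose $\theta$ uniformly from $[\gamma/64,\gamma/32]$. With probability at least $1-1/(2m)$, the following holds. For every $t\in[2s,4s]$, there is a point $y$ within $O(\sigma)$ of $y^0$ such that*
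$$f\big(y+t(e'-\theta e)\big)=f\big(y-t(e'-\theta e)\big)=r,\qquad f(y)\le r-\Gamma .$$

*Proof.* Use coordinates $y=y^0+\xi e'+\zeta e$, and let $B=\{f\le r\}$. At the origin, $f\le r-\gamma\sigma/4$. So $B$ contains all points with $|\xi|+|\zeta|\le\gamma\sigma/8$. A point of $B$ with $\zeta\ge0$ has $|\xi|<\sigma$, by (9), monotonicity and symmetry in $\xi$. It also has $\zeta\le\sigma$, because the subgradient at $p$ gives $f\ge1+\zeta/D$.

For $0\le\theta\le\gamma/16$, let $P(\theta)=(\xi(\theta),\zeta(\theta))$ maximize $\zeta+\theta\xi$ over $B$, and let $H\ge\gamma\sigma/8$ be the maximum. We have $\zeta(\theta)\ge0$. Otherwise the segment from $(0,\gamma\sigma/8)$ to $P(\theta)$ would cross $\zeta=0$ at a point with $\xi\ge2\sigma$. Hence $|\xi(\theta)|\le\sigma$ and $H\le2\sigma$.

The function $\xi(\theta)$ is nondecreasing. For random $\theta$, the expectation of $\xi(\theta+\gamma^3)-\xi(\theta-\gamma^3)$ is therefore at most $256\gamma^2\sigma\le s/(2m)$. By Markov's inequality, this difference is at most $s$ with the stated probability. Fix such a $\theta$.

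Consider a point of $B$ on the line $\zeta+\theta\xi=H-\gamma^3s$. Comparing it with the maximizers for $\theta+\gamma^3$ and $\theta-\gamma^3$ gives
$$\xi(\theta-\gamma^3)-s\le\xi\le\xi(\theta+\gamma^3)+s .$$
So the chord of $B$ on this line has $\xi$-width at most $3s$. The parallel chord through the origin has $\xi$-width at least $\gamma\sigma/8\ge8s$. By continuity, some parallel chord between the two has $\xi$-width exactly $2t$.

This chord meets the segment $[0,P(\theta)]$. By convexity, at the intersection
$$f\le r-\frac{\gamma^3s}{H}\cdot\frac{\gamma\sigma}4\le r-2\Gamma .$$
Take $y$ to be the midpoint of the chord and apply (M). ∎

**A smooth center.** Let $n=3m+D$, and let $u\in\mathbb R^n$ have least Euclidean length subject to $\|u\|=r$. Then $\|z\|\le r|z|/|u|$ on $\mathbb R^n$, with equality at $u$. So $g=ru/|u|^2$ is the subgradient of the norm at $u$. Since $|u|\ge r/\sqrt n$,
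$$r+\langle g,h\rangle\le\|u+h\|\le r+\langle g,h\rangle+n|h|^2.\tag{10}$$

Divide the coordinates into $m$ blocks of size three and $D$ pinned coordinates. After a signed permutation of $u$, we may assume two things. First, a pinned coordinate $o$ has $g_o=\|g\|_\infty\ge1/n$. Second, in each block, the entries $(g_1,g_2,g_3)$ of $g$ satisfy $g_1\ge0\ge g_2$ and $g_3\ge\max(g_1,|g_2|)$.

**The blocks.** Choose $\theta_1,\dots,\theta_m$ independently as in Lemma 7. For block $i$, put $\chi_i(\theta)=\langle(g_1,g_2),e'-\theta e\rangle$, and let $\chi_i^*$ be its maximum over the range of $\theta$. On that range,
$$\chi_i^*/2\le\chi_i(\theta)\le\chi_i^*\le2g_3.$$
Define, on block $i$,
$$v^i=t_i(e'-\theta_ie)\oplus(-c_i),\qquad t_i=\frac{2s\chi_i^*}{\chi_i(\theta_i)},\qquad c_i=\frac{2s\chi_i^*}{g_3}.$$
If $\chi_i^*=0$, take $t_i=2s$ and $c_i=0$ instead. Then $t_i\in[2s,4s]$, $\|v^i\|_1\le12s$ and $\langle g,v^i\rangle=0$. The first coordinate of each block is its key, with value $\beta_i\in[s,4s]$. Put $v=\sum_iv^i$ and $Q=\{h:|h_j|\le|v_j|\text{ for all }j\}$.

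Let $T_i$ be $v$ with the first two coordinates of block $i$ removed. The choice of $t_i$ makes $c_i$ deterministic, so $T_i$ is independent of $\theta_i$. By a union bound, we can fix the $\theta_i$ so that the conclusion of Lemma 7 holds for every pair $(T_i,\theta_i)$.

Let $w^i$ carry the resulting point $y$, for $t=t_i$, on the first two coordinates of block $i$. Let it carry $p'$ on pinned coordinates, and zero elsewhere. Then $\|w^i\pm h\|=r$ at every corner $h$. Moreover, if $h\in Q$ has $i$-th key equal to $c\beta_i$, then
$$\min_\pm\|w^i\pm h\|\le r-(1-|c|)\Gamma.\tag{11}$$
To see this, choose the sign for which the second coordinate of $\pm h$ in block $i$ is at most that of $\pm cv^i$. That coordinate of $w^i\pm h$ is positive. Raising it, and raising all absolute values outside the first two coordinates of the block to those of $p'\oplus T_i$, cannot decrease the norm. Convexity along the chord now gives (11).

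**The classifier.** Put $\nu=n^{-4}$ and $\eta=n(12ms)^2/\nu$. Let $\Pi$ consist of the identity, the sign changes of a single coordinate, the transpositions of $o$ with another coordinate, and the negatives of all these maps. For $\pi\in\Pi$, let $\mu_\pi\ge0$ be the maximum of $\langle\pi g,h\rangle$ over the corners $h$. We take:

- the negative example $-(1-4\eta)u$;
- the positive examples $(1+\mu_\pi/r)\pi u$ for $\pi\in\Pi$;
- the positive examples $\pm w^i$, and $-w_C$ for $C\in\varphi$, where $w_C$ comes from Lemma 6 with $\beta=s$;
- the input point $x=\nu u$ and the radius $\ell=\nu r+2\eta$.

Replace each example by $q$ distinct rational points within $\eta/4$ of it. Replace $x$ and $\ell$ by rational approximations within $\eta/4$. There are only $O(m^3)$ possible clauses, so all these data fit in the advice.

Suppose that a corner $h$ satisfies $\varphi$. Before rounding, it is at distance at least $r$ from every positive example; for the examples indexed by $\pi$, use the subgradient $\pi g$. Since $\langle g,h\rangle=0$, inequality (10) gives
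$$\|(1-4\eta)u+h\|\le r-\eta,\qquad\|x-h\|\le\nu r+\eta .$$
So $h$ is negative and lies within distance $\ell$ of $x$.

Conversely, let $h$ be negative and within distance $\ell$ of $x$. Then $\|h\|_\infty\le3\nu$, and (10) gives $\langle g,h\rangle\ge-3\eta$. It follows that $h$ is at distance at least $r-9\eta$ from every unrounded positive example. Put $E=9\eta+n|h|^2$. The upper bound in (10) yields
$$|\langle\pi g,h\rangle|\le\mu_\pi+E\qquad(\pi\in\Pi).$$
For the identity, this says $|\langle g,h\rangle|\le E$. Combining it with the inequalities for sign changes and transpositions gives
$$|g_j||h_j|\le|g_j||v_j|+E,\qquad(g_o-g_j)|h_j-h_o|\le(g_o-g_j)|v_j|+2E .$$
In particular, $|h_o|\le nE$. For each $j$, either $|g_j|$ or $g_o-g_j$ is at least $1/(2n)$. Hence $|h_j|\le|v_j|+5nE$, and so
$$\|h\|_\infty\le12s+45n\eta+5n^3\|h\|_\infty^2 .$$
Since $\|h\|_\infty\le3n^{-4}$, the last term can be absorbed into the left side. We obtain $\|h\|_\infty=O(s)$ and $E=O(\eta)$. The point $x$ violates this bound on $\|h\|_\infty$, so $x$ is positive.

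We have shown that $h$ is within $\ell_1$-distance $O(n^2\eta)$ of some $h'\in Q$. Since $s\le D^{-40}$, $\gamma=D^{-7}/3$ and $m,n=O(D)$, we have $n^2\eta=o(\Gamma/m)$. By (11), every key of $h'$ is within $s/(2m)$ of $\beta_i$ or $-\beta_i$. If the resulting assignment falsified a clause $C$, Lemma 6(b) would give
$$\|w_C+h\|\le r-s/(4m)+O(n^2\eta)<r-9\eta,$$
a contradiction. So $\varphi$ is satisfiable.

All the margins used in Sections 5 and 6 are inverse polynomial in $m$. Polynomially bounded numerators and denominators therefore suffice. This completes the proof of Theorem 1. ∎

## 7 Final Remarks

Among symmetric norms, the tractability of counterfactual explanations characterizes the Euclidean norm, unless the polynomial hierarchy collapses. Neither smoothness nor closeness to $\ell_2$ preserves it. The table summarizes the resulting picture, with hardness in the second row meant under non-uniform reductions.

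| Norm | Counterfactual, $k\ge1$ | Check or Minimal Sufficient Reason, $k\ge3$ | Minimum Sufficient Reason, $k\ge3$ |
|---|---|---|---|
| $\ell_2$ [1] | P | P | NP-complete |
| Every other symmetric norm (Theorem 1) | NP-hard | coNP-hard | $\Sigma_2^p$-hard |

Several questions remain open.

- For $k=1$, sufficient reasons can be checked in polynomial time under both $\ell_1$ and $\ell_2$ [1]. Are these the only symmetric norms with this property?
- Theorem 2 is an existence result, and its exponent is very large. If the norm can be evaluated in polynomial time, can gadgets be found in polynomial time? Can Corollary 1 then be based on $\mathrm P\ne\mathrm{NP}$ alone?
- Symmetry supplies both the ballast argument and the exact mirror inequalities. Which weaker hypothesis on a norm suffices for the same dichotomy?
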